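# Optimal learning without knowing the teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Mignacco and Mori compute optimal training protocols by applying control theory to the order parameters of high-dimensional online stochastic gradient descent. Their computation takes as input the data model, which a learner does not have. Here we study how much is lost when the protocol must be found during a single run of $\alpha_FN$ examples, with $N$ the input dimension and $\alpha_F$ fixed.

We construct one probing schedule, of vanishing length, whose validation losses reveal the final error of every other schedule. It works for any model whose order parameters follow analytic equations, fluctuate at the usual scale, and depend on the control through finitely many known functions. This includes the curriculum and dropout models of Mignacco and Mori. A controller that knows only these functions and the regularity constants comes within $\exp(-c\sqrt{\log N})$ of the optimal error, while meeting data budgets up to a vanishing fraction.

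For learning-rate schedules in Gaussian linear regression with bounded unknown covariance, we prove that the best worst-case gap is $\exp(-\Theta(\sqrt{\log N\log\log N}))$. It is $N^{-\Theta(1/L)}$ when the covariance has at most $L\ge 11$ distinct eigenvalues, with $L$ fixed. The lower bounds hold even for controllers that inspect every past example. Knowledge of the teacher is thus asymptotically unnecessary, but the cost of lacking it can decay more slowly than any power of $N$.

## 1 Introduction

A learner must decide how to train before it knows what it is learning. The best learning rate, difficulty level or amount of regularization at the start of a run depends on the rest of the run, and hence on properties of the task that the first examples barely expose.

Practical methods make these decisions from the observed progress of training. Hypergradient methods adjust the learning rate online [1], and learning-curve extrapolation predicts the outcome of a run from its beginning [2]. Rules that look only a short distance ahead can be badly biased [3]. An exact high-dimensional analysis shows that greedy line search can be far slower than a fixed learning rate [4].

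Statistical physics supplies a benchmark for such methods. In high dimension, online stochastic gradient descent (SGD) is described by ordinary differential equations (ODEs) for a few order parameters [5, 6], and the best schedule solves an optimal control problem [7]. Mignacco and Mori [8] developed this idea into a general framework and derived optimal curricula, dropout rates and noise schedules. Later work treats power-law features [9] and active learning [10]. These schedules are computed from a known data model. Bordelon and Mori [9] leave open how to obtain the required spectral statistics empirically. Njaradi et al. [11] derive a closed-loop rule for gradient flow with an effort cost, but it needs the final performance, which they estimate from earlier training episodes.

In this paper, we ask whether the benchmark of [8] can be reached in one run, without the data model. It can, under regularity assumptions that cover the curriculum and dropout examples of [8]. We then show how far this improvement can be pushed. For linear regression, we determine the finite-size cost of not knowing the model up to a constant factor in the exponent. At that level of precision, watching the validation loss is as useful as analyzing the full data set.

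## 2 Theoretical framework

### 2.1 The model

A student is trained by online SGD on $P=\alpha_FN$ fresh examples. At step $\mu$, or time $\alpha=\mu/N$, a control from a set $\mathcal U$ is applied. The set includes an *idle* control that leaves the weights unchanged.

The weights determine order parameters $Q^\mu$, which in turn determine the generalization error $\epsilon_g(Q^\mu)$. We let $Q^\mu$ take values in a real Hilbert space, so the number of order parameters need not be bounded. We condition on the initial weights.

### 2.2 Learning dynamics

For a measurable schedule $u:[0,\alpha_F]\to\mathcal U$, let $Q_u$ solve
$$
\frac{dQ}{d\alpha}=f(Q,u(\alpha)),\qquad Q(0)=Q^0 .
$$
We make three assumptions, with constants $r,\rho,\Lambda$ independent of $N$.

**(A1) Form of the control.** There are reference controls $u_1,\dots,u_r$ and known measurable functions $\varphi_a$, with $|\varphi_a|\le\Lambda$ and $\varphi_a(u_b)=\delta_{ab}$, such that $f(Q,u)=\sum_{a=1}^r\varphi_a(u)f_a(Q)$. All $\varphi_a$ vanish at the idle control.

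**(A2) Analyticity.** A set $\mathcal K$ contains $Q_u(\alpha)$ for every schedule $u$ and every $\alpha\le\alpha_F$. The maps $f_a$ and $\epsilon_g$ extend holomorphically to the complex $\rho$-neighborhood of $\mathcal K$ and are bounded there by $\Lambda$.

**(A3) Fluctuations.** Suppose $Q^\mu$ is within $\rho$ of $\mathcal K$. Conditionally on the past, a step with control $u$ satisfies
$$
\big\|\mathbb E[Q^{\mu+1}-Q^\mu]-f(Q^\mu,u)/N\big\|\le\Lambda/N^2,\qquad \mathbb E\|Q^{\mu+1}-Q^\mu\|^2\le\Lambda/N^2 .
$$
The loss on a fresh test example has mean $\epsilon_g(Q^\mu)$ and variance at most $\Lambda$.

Throughout, $c$ and $C$ are positive constants that depend only on $r,\rho,\Lambda,\alpha_F$ and may change between occurrences.

### 2.3 Optimal control

Let $\mathcal A$ be a known nonempty set of admissible schedules. It may encode a budget, such as equal numbers of easy and hard examples. The benchmark of [8] is
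$$
J^*=\inf_{u\in\mathcal A}J(u),\qquad J(u)=\epsilon_g(Q_u(\alpha_F)).
$$

A *controller* chooses the schedule on $[\mu/N,(\mu+1)/N)$ before example $\mu$ is drawn, possibly at random. SGD uses the value of the schedule at a uniformly random time in this interval, a convention that includes ordinary piecewise-constant schedules. The *regret* of the controller is
$$
\mathcal R=\epsilon_g(Q^P)-J^* .
$$

We consider two kinds of controller.

- A **blind** controller observes only validation losses. To obtain one, it idles for a step and evaluates the loss on a fresh test example. Each such example counts toward the total $P$.
- An **unrestricted** controller observes all past examples and weights.

Neither is told the model. For comparison, a controller that knows the model attains $\mathcal R=O(N^{-1/2})$ in probability, by Lemma S1.

### 2.4 Special cases of interest

The assumptions are checked for the following cases in Section S1.

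**Curriculum learning.** In the erf perceptron of [8], the control consists of one of two difficulty levels and a bounded learning rate $\eta$. At each level the drift is linear in $(\eta,\eta^2)$, so $r=4$. We require that the relevant weights have a nonzero initial component orthogonal to the teacher.

**Dropout.** In the soft committee machine of [8], with the test-time rescaling fixed, the drift is a quartic polynomial in the activation probability, without constant term. Again $r=4$.

**Linear regression.** Let $\mathcal L_N$ be the class of problems
$$
x\sim\mathcal N(0,\Sigma),\quad y=\theta\cdot x+\sigma z,\quad z\sim\mathcal N(0,1),\qquad 0\preceq\Sigma\preceq2I_N,\quad\|\theta\|\le1,\quad\tfrac12\le\sigma^2\le1 .
$$
The student starts from $w=0$ and follows $w\leftarrow w+(\eta/N)(y-w\cdot x)x$. We take $\alpha_F=1$ and $\epsilon_g=\mathbb E(y-w\cdot x)^2$, and admit all schedules with $\eta\in[0,1]$. Here $c$ and $C$ are absolute constants.

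The subclass $\mathcal L_{N,L}$ consists of problems in which $\Sigma$ has at most $L$ distinct eigenvalues. Its dynamics close on $L$ order parameters.

## 3 Results

### 3.1 A universal probe

The output of an analytic control system has an expansion in iterated integrals of the input, the Chen–Fliess series [12]. Sussmann [13] showed that a single *universal input* can distinguish all distinguishable states of such a system. That statement is qualitative and assumes exact observations. In SGD, observations are noisy and cost examples, and the run cannot be restarted. We therefore need a universal input with quantitative stability.

**Theorem 1.** *Fix $\mathcal U,\mathcal A,\varphi,\alpha_F,\rho,\Lambda$. For all large $N$ there is a blind controller with the following properties. For every model satisfying (A1)–(A3), with probability at least $1-CN^{-1/4}$:*

1. *By time $\exp(-c\sqrt{\log N})$, it has computed a function $\hat J$ such that*
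$$
\sup_u|\hat J(u)-J(u)|\le\exp(-c\sqrt{\log N}),
$$
*where the supremum is over all schedules.*
2. *It follows an admissible schedule for the rest of the run, and $\mathcal R\le\exp(-c\sqrt{\log N})$.*

The initial probe is deterministic and is the same for all models. In the curriculum problem, the controller need not know the teacher, the variances of the two difficulty levels, or that the student is a perceptron. Since it departs from an admissible schedule only during the probe, it meets the easy–hard budget up to a vanishing fraction.

The probe switches rapidly among the reference controls and pauses to measure the loss. These measurements determine the first $\Theta(\sqrt{\log N})$ orders of the Chen–Fliess series. Analytic continuation carries this information to the final time, with the kind of stability estimate studied in [14].

### 3.2 The price of an unknown spectrum

For linear regression, the closest earlier result is due to Kong and Valiant [15]. Using spectral moments, they estimate the noise variance to accuracy $\varepsilon$ from $O_\varepsilon(N^{1-1/\log(1/\varepsilon)})$ examples when the unknown covariance is well conditioned. They prove this optimal up to a factor depending on $\varepsilon$.

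An obstacle to estimation need not be an obstacle to control, because a learner may be able to postpone a decision until it has enough data. The next theorem shows that the choice of learning rate cannot be postponed for free.

**Theorem 2.** *The following hold for all large $N$.*

*(a) There is a blind controller such that, on every problem in $\mathcal L_N$, with probability at least $1-CN^{-1/4}$,*
$$
\mathcal R\le\exp\Big(-\tfrac15\sqrt{\log N\,\log\log N}\Big).
$$

*(b) For every unrestricted controller there is a problem in $\mathcal L_N$ on which, with probability at least $1/3$,*
$$
\mathcal R\ge\exp\Big(-3\sqrt{\log N\,\log\log N}\Big).
$$

The class $\mathcal L_N$ satisfies (A1)–(A3) with uniform constants. Hence the bound in Theorem 1 cannot be replaced by any power of $1/N$.

For the lower bound, we construct two randomly rotated problems with the same covariance spectrum, contained in $[1,9/8]$, and with $k$ matching teacher moments. When $k=o(\sqrt{\log N})$, their first $N^{1-2/k}$ examples are statistically indistinguishable. Their optimal learning rates nevertheless differ by at least $(c/k)^k$ from the first step. A controller must therefore use an inaccurate rate for a time $N^{-2/k}$ on one of them, at a cost of order
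$$
N^{-2/k}(c/k)^{2k}.
$$
Maximizing over $k$ gives Theorem 2(b).

### 3.3 Finitely many order parameters

The framework of [8] keeps the number of order parameters fixed as $N\to\infty$. In linear regression, a power law is then possible, but its exponent is inversely proportional to that number.

**Theorem 3.** *Fix $L\ge11$. There are constants $c_L,C_L>0$ such that the following hold for all large $N$.*

*(a) There is a blind controller, depending on $L$, that has $\mathcal R\le C_LN^{-c/L}$ with probability at least $1-C_LN^{-1/4}$ on every problem in $\mathcal L_{N,L}$.*

*(b) Every unrestricted controller has $\mathcal R\ge c_LN^{-2/(L-2)}$ with probability at least $1/3$ on some problem in $\mathcal L_{N,L}$.*

## 4 Discussion

Under (A1)–(A3), the optimal value computed in [8] is asymptotically attainable without access to the order parameters or their equations. A vanishing fraction of the run reveals the whole control landscape, including the effect of schedules that are never tried.

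The approach to this limit can be slow, for a statistical reason. In linear regression, the first $\tau N$ examples expose on the order of $\log N/\log(1/\tau)$ derivatives of the learning curve. Exposing $k$ derivatives leaves an uncertainty of about $1/k!$ in the rest of the run. Balancing this uncertainty against the time $\tau$ spent without the information gives the rate in Theorem 2.

That rate is much slower than the $N^{-1/2}$ fluctuations of SGD. Close agreement between simulations and the ODEs therefore does not imply that the ODE-optimal schedule can be found to comparable accuracy.

## 5 Limitations and perspectives

The constants $1/5$ and $3$ in Theorem 2 do not match. For general analytic models, a factor $\sqrt{\log\log N}$ separates the exponents of our upper and lower bounds. The lower bounds concern the scalar learning rate of SGD in linear regression, and we prove none for the erf perceptron.

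The results are asymptotic at fixed $\alpha_F$. The probe has many switches, and we make no claim about the computational cost of minimizing $\hat J$. The denoising autoencoder of [8] is not covered, because its loss is of order $N$. Finding short probes for specific nonlinear models, and treating horizons that grow with $N$, are natural next steps.

---

# Supplementary Material

## S1 Concentration of the learning dynamics

The following is the usual martingale argument [5, 6], stated for adaptive schedules.

**Lemma S1.** *Let $u$ be the random schedule produced by any controller. For $N^{-1/2}\le\xi\le c$,*
$$
\mathbb P\Big(\max_\mu\|Q^\mu-Q_u(\mu/N)\|>\xi\Big)\le\frac{C}{N\xi^2}.
$$
*In particular, with probability at least $1-CN^{-1/2}$, the errors $\epsilon_g(Q^\mu)$ and $\epsilon_g(Q_u(\mu/N))$ differ by at most $N^{-1/4}$ for all $\mu$.*

*Proof.* By Cauchy's estimate, $f$ and $\epsilon_g$ are $C$-Lipschitz on each ball of radius $\rho/2$ centered in $\mathcal K$. Let $d_\mu=\|Q^\mu-Q_u(\mu/N)\|$, and stop the process when $d_\mu$ first exceeds $\rho/2$. Up to that time, (A3) gives
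$$
d_\mu\le\frac CN\sum_{\nu<\mu}d_\nu+\|M_\mu\|+\frac CN,
$$
where $M$ is a martingale with $\mathbb E\|M_P\|^2\le C/N$. Gronwall's inequality yields $\max d_\mu\le C(\max\|M_\mu\|+1/N)$. Doob's inequality completes the proof. ∎

### S1.1 Curriculum learning and dropout

In both models, the derivative of the loss with respect to the local fields is bounded, apart from Gaussian label noise. The ODE trajectories therefore stay bounded on $[0,\alpha_F]$.

By Stein's lemma, the Gram matrix $q$ of the weight components orthogonal to the teacher obeys $\dot q=Bq+qB^\top+(\text{positive semidefinite term})$, with $B$ bounded. It remains positive semidefinite. In the curriculum model the equation is diagonal, so $Q_{11}-M_{11}^2/T_{11}$ stays bounded away from zero.

On the resulting compact set, the formulas for $f$ and $\epsilon_g$ in [8, Sections S1.1–S1.2] involve only rational functions, square roots and arcsines evaluated away from their singularities. This gives (A2).

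Each increment of $Q$ is $1/N$ times a variable with bounded second moment. That variable depends only on the dropout mask, the label noise, finitely many Gaussian fields, and squared input norms divided by $N$. Given the fields, each normalized squared norm has mean equal to its limit up to $O(1/N)$, with a correction quadratic in the fields. This gives (A3). Adding the label-noise constant to $\epsilon_g$ does not affect regret.

### S1.2 Linear regression

Put $e=w-\theta$, $m_j=e^\top\Sigma^je$ and $\kappa_j=\operatorname{tr}\Sigma^j/N$. Take $Q=(4^{-j}m_j)_{j\ge1}\in\ell^2$, so that $\epsilon_g=\sigma^2+m_1$. With $\xi=y-w\cdot x$, one step changes $m_j$ by
$$
\frac{2\eta}N\,\xi\,x^\top\Sigma^je+\frac{\eta^2}{N^2}\,\xi^2\,x^\top\Sigma^jx .
$$
Its mean is $(-2\eta m_{j+1}+\eta^2\kappa_{j+1}\epsilon_g)/N+2\eta^2m_{j+2}/N^2$. Since $m_j\le2^{j-1}m_1$, its second moment is at most $C4^j(1+m_1)^2/N^2$. Summing with the weights defining $Q$ proves (A3), with drift
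$$
\dot m_j=-2\eta\,m_{j+1}+\eta^2\kappa_{j+1}(\sigma^2+m_1).\tag{S1}
$$
This drift is affine on $\ell^2$ with uniformly bounded coefficients, which gives (A2). Assumption (A1) holds with reference rates $1/2$ and $1$.

Write $H_\alpha=\int_0^\alpha\eta$. Solving (S1) gives a Volterra equation of the type in [16]:
$$
\epsilon(\alpha)=F(H_\alpha)+\int_0^\alpha\eta(s)^2K(H_\alpha-H_s)\,\epsilon(s)\,ds,\tag{S2}
$$
where $\epsilon(\alpha)$ is the generalization error along the trajectory and
$$
F(H)=\sigma^2+\theta^\top\Sigma e^{-2H\Sigma}\theta,\qquad K(H)=\tfrac1N\operatorname{tr}(\Sigma^2e^{-2H\Sigma}).
$$
By Gronwall's inequality, $J(\eta)$ is Lipschitz in $(F,K)$ for the supremum norm on $[0,1]$, uniformly in $\eta$.

## S2 Construction of the controller

### S2.1 Expansion of the error

Let $D_a$ denote differentiation along $f_a$. For a word $\omega=a_1\cdots a_j$, define
$$
c_\omega=(D_{a_1}\cdots D_{a_j}\epsilon_g)(Q^0),\qquad
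S_\omega(u;\alpha)=\int_{0<t_1<\dots<t_j<\alpha}\prod_{i=1}^j\varphi_{a_i}(u(t_i))\,dt .
$$
The empty word has $c_\emptyset=\epsilon_g(Q^0)$ and $S_\emptyset=1$. We have $\sum_{|\omega|=j}|S_\omega|\le(C\alpha)^j/j!$.

Apply Cauchy's estimate $j$ times, shrinking the neighborhood by $\rho/j$ each time. This gives $|D_{a_1}\cdots D_{a_j}\epsilon_g|\le\Lambda(\Lambda j/\rho)^j\le C^jj!$ on $\mathcal K$. Iterating the fundamental theorem of calculus yields
$$
\Big|\epsilon_g(Q_u(\alpha))-\sum_{|\omega|\le k}c_\omega S_\omega(u;\alpha)\Big|\le(C\alpha)^{k+1}.\tag{S3}
$$
In linear regression, $f_a$ and $\epsilon_g$ are affine, so the derivatives are bounded by $C^j$. The right side of (S3) then improves to $(C\alpha)^{k+1}/(k+1)!$.

### S2.2 The probe

**Lemma S2.** *Let $k\ge k_0(r)$ and $n=(r+1)^{2k}$. There is a piecewise-constant schedule $u^\sharp$ on $[0,1]$, using only the reference controls and the idle control, such that every real vector $b=(b_\omega)_{|\omega|\le k}$ satisfies*
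$$
\max_{1\le i\le n}\Big|\sum_{|\omega|\le k}b_\omega S_\omega(u^\sharp;i/n)\Big|\ge e^{-Ck^2}\|b\|_\infty .
$$

*Proof.* Work in the free algebra on $X_1,\dots,X_r$, discarding words longer than $k$. Its dimension $d$ is at most $(r+1)^k$, and its $\ell^1$ norm is submultiplicative. Encode the iterated integrals as $S=\sum S_\omega X_\omega$, and regard $b$ as a linear functional.

Applying $u_a$ for a time $s$ multiplies $S$ on the right by $e^{sX_a}$. Up to time $1$, therefore, $\|S\|_1\le e$ and $\|S^{-1}\|_1\le e$.

*One block detects any given functional.* Given $b$ and the current value $S$, set $b'(Y)=b(SY)$. Since $b(Y)=b'(S^{-1}Y)$, some word $\omega=a_1\cdots a_j$ has $|b'_\omega|\ge\|b\|_\infty/e$. The polynomial
$$
p(s_1,\dots,s_j)=b'\big(e^{s_1X_{a_1}}\cdots e^{s_jX_{a_j}}\big)
$$
has degree at most $k$, and $\partial_1\cdots\partial_jp(0)=b'_\omega$.

Markov's inequality says that a polynomial of degree at most $k$ on $[0,\ell]$ satisfies $\|p'\|_\infty\le(2k^2/\ell)\|p\|_\infty$. Apply it in each variable with $\ell=1/(nk)$. We obtain a block, padded by idling to length $1/n$, after which
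$$
|b(S)|\ge\gamma\|b\|_2,\qquad\gamma=e^{-1}d^{-1/2}(2nk^3)^{-k}\ge e^{-Ck^2}.
$$

*A few blocks detect all functionals.* We use a determinant potential, as in linear bandits [17]. Let $S_i$ be the vector $S$ after $i$ blocks, and put
$$
\Gamma_i=\tfrac12\gamma^2I+\sum_{l=1}^iS_lS_l^\top .
$$
If $\Gamma_i$ has a unit eigenvector $b$ with eigenvalue at most $\gamma^2$, choose the next block to detect $b$. Otherwise, idle. In the first case,
$$
\frac{\det\Gamma_{i+1}}{\det\Gamma_i}=1+S_{i+1}^\top\Gamma_i^{-1}S_{i+1}\ge2 .
$$
Since $\Gamma_n\preceq(\gamma^2/2+ne^2)I$, this case occurs at most $d\log_2(1+2ne^2/\gamma^2)\le Cdk^2$ times. For large $k$ this is less than $n$. Hence $\Gamma_n\succ\gamma^2I$, so $\sum_ib(S_i)^2\ge\gamma^2\|b\|_2^2/2$ for every $b$. The lemma follows. ∎

### S2.3 Estimating the coefficients

**Lemma S3.** *Let $k$ be even, with $\max(k_0,4)\le k\le c\sqrt{\log N}$, and put $\tau=N^{-1/(4k)}$. For large $N$, a blind controller can compute by time $3\tau$ estimates that satisfy*
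$$
|\hat c_\omega-c_\omega|\le N^{-1/16}\quad\text{for all }|\omega|\le k/2,
$$
*with probability at least $1-CN^{-1/4}$.*

*Proof.* Run the compressed probe $u^\sharp(\alpha/\tau)$. After block $i$, idle to the end of the current step, and average $\lceil\tau N/n\rceil$ validation losses to obtain $Y_i$. The pauses change neither the ODE state nor the iterated integrals. The total time is at most $2\tau+2n/N\le3\tau$.

By Chebyshev's inequality and Lemma S1, every $Y_i$ is within $2N^{-1/4}$ of the corresponding ODE error, except with probability $Cn^2\tau^{-1}N^{-1/2}\le CN^{-1/4}$. On this event, (S3) and $\tau^k=N^{-1/4}$ give
$$
\Big|Y_i-\sum_{|\omega|\le k}c_\omega\tau^{|\omega|}S_\omega(u^\sharp;i/n)\Big|\le C^kN^{-1/4}.
$$
Choose $\hat c$ to minimize the largest of these residuals. Lemma S2 then gives $|\hat c_\omega-c_\omega|\,\tau^{|\omega|}\le e^{Ck^2}N^{-1/4}$.

For $|\omega|\le k/2$, the error is at most $e^{Ck^2}N^{-1/8}$. This is at most $N^{-1/16}$ if the constant in $k\le c\sqrt{\log N}$ is small enough. ∎

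### S2.4 Proofs of the upper bounds

Each controller first runs Lemma S3 and forms an estimate $\hat J$. It selects $\hat u\in\mathcal A$ within $1/N$ of minimizing $\hat J$, and follows $\hat u(\alpha)$ for the remaining times $\alpha$.

The realized schedule differs from $\hat u$ only on an initial interval of length $O(\tau)$. Gronwall's inequality and Lemma S1 therefore give
$$
\mathcal R\le2\sup_u|\hat J(u)-J(u)|+C\tau+CN^{-1/4}.\tag{S4}
$$
Put $g_j(u)=\sum_{|\omega|=j}c_\omega S_\omega(u;\alpha_F)$, and define $\hat g_j$ using $\hat c$. For $j\le k/2$, we have $|\hat g_j-g_j|\le N^{-1/16}C^j/j!$.

**Proof of Theorem 1.** Fix a schedule $u$. For complex $z$, let $g(z)$ be the final error of the equation $\dot Q=zf(Q,u(\alpha))$.

For $z\in[0,1]$, the solution is a time change of a trajectory in $\mathcal K$. For $z$ within a small distance $c\le1$ of $[0,1]$, Gronwall's inequality keeps the solution within $\rho/2$ of such a trajectory. Thus $g$ is holomorphic and bounded by $\Lambda$ on a fixed convex neighborhood $\Omega$ of $[0,1]$. Moreover $g(1)=J(u)$, and by (S3) its Taylor coefficients at zero are the $g_j(u)$.

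Let $\psi$ map the unit disk conformally onto $\Omega$, with $\psi(0)=0$ and $\psi(\zeta)=1$ for some $\zeta\in(0,1)$. The Taylor coefficients of $g\circ\psi$ are bounded by $\Lambda$, and those of $\psi^j$ by $2^j$. Truncating the series of $g\circ\psi$ at degree $m=k/2$ gives
$$
\Big|J(u)-\sum_{j\le m}a_jg_j(u)\Big|\le C\zeta^m,\qquad a_j=\sum_{l=j}^m\zeta^l\,[z^l]\psi(z)^j,\qquad|a_j|\le C2^j .
$$
The weights $a_j$ are real, by symmetry of $\Omega$, and do not depend on the model or on $u$. Define $\hat J=\sum_{j\le m}a_j\hat g_j$. Its error is at most $C\zeta^m+CN^{-1/16}$, uniformly in $u$.

Take the largest $k$ allowed by Lemma S3. Both $\tau$ and $\zeta^m$ are then at most $\exp(-c\sqrt{\log N})$, and (S4) proves the theorem. ∎

**Proof of Theorem 2(a).** Set $\hat J=\sum_{j\le k/2}\hat g_j$. By the improved form of (S3), its error is at most $C^k/(k/2)!+CN^{-1/16}$.

Choose an even $k\sim\sqrt{\log N/\log\log N}$. This error bound and $\tau$ are both equal to $\exp\big(-(\tfrac14+o(1))\sqrt{\log N\log\log N}\big)$. Apply (S4). ∎

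**Proof of Theorem 3(a).** Take an even $k=O(L)$ with $k\ge\max(k_0,4L+2)$. Choose any problem in $\mathcal L_{N,L}$ whose coefficients of order at most $k/2$ are within $N^{-1/16}$ of the estimates. On the event of Lemma S3, the true problem is one such choice. Let $\hat J$ be the objective of the chosen problem.

Write the drift (S1) as $\eta V_1+\eta^2V_2$. The fields $V_1,V_2$ are fixed linear combinations of $f_1,f_2$, and (S1) gives
$$
F^{(j)}(0)=(D_{V_1}^j\epsilon_g)(Q^0),\qquad F(0)K^{(j)}(0)=(D_{V_2}D_{V_1}^j\epsilon_g)(Q^0).
$$
Since $F(0)\ge1/2$, the derivatives at zero of $F$ and $K$ up to order $2L$ agree between the two problems to within $C_LN^{-1/16}$.

The difference of the two functions $F$ is a constant plus at most $2L$ exponentials with rates in $[-4,0]$. It therefore solves a monic linear ODE of order $2L+1$ with coefficients bounded by $C_L$. Its initial data are at most $C_LN^{-1/16}$, so it is at most $C_LN^{-1/16}$ on $[0,1]$. The same argument applies to $K$.

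Equation (S2) now gives $\sup|\hat J-J|\le C_LN^{-1/16}$. Apply (S4) with $\tau=N^{-1/(4k)}$. ∎

## S3 Lower bounds

### S3.1 Two problems with matching moments

Fix an even $k\ge10$ and a sufficiently small absolute constant $\delta>0$. Let $\sigma^2=1-\delta$ and
$$
\Sigma=\operatorname{diag}(\lambda_0,\dots,\lambda_k,1,\dots,1),\qquad\lambda_i=1+\frac{i}{8k}.
$$
Define teachers $\theta_\pm$, supported on the first $k+1$ coordinates, by
$$
\lambda_i\theta_{\pm,i}^2=\delta\,2^{-k}\binom ki\big(1\pm(-1)^i\big).
$$
Apply a common Haar-random rotation to the covariance and the teacher. The resulting problems lie in $\mathcal L_{N,k+1}$, and the rotation does not change $J$.

An alternating binomial sum annihilates polynomials of degree less than $k$. Hence
$$
\theta_+^\top\Sigma^j\theta_+=\theta_-^\top\Sigma^j\theta_-\qquad(1\le j\le k),\tag{S5}
$$
and $\operatorname{Var}y=1$ in both problems. In (S2) we have $F_\pm=\sigma^2+G_\pm$, where
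$$
G_\pm(H)=\delta e^{-2H}\left[\Big(\frac{1+e^{-H/(4k)}}2\Big)^k\pm\Big(\frac{1-e^{-H/(4k)}}2\Big)^k\right].
$$
Also $K(H)=e^{-2H}+O(k/N)$. Replacing $K$ by $e^{-2H}$ changes $J_\pm$ by $O(k/N)$, uniformly in $\eta$, and gives the objective
$$
\bar J_\pm(\eta)=\sigma^2+G_\pm(H_1)+q(1),\qquad\dot q=-2\eta q+\eta^2\big(\sigma^2+G_\pm(H_\alpha)+q\big),\quad q(0)=0 .
$$

### S3.2 The optimal schedules differ

**Lemma S4.** *There are schedules $\eta_\pm$ such that, for every schedule $\eta$ and every $\alpha\in[0,1]$,*
$$
\bar J_\pm(\eta)-\bar J_\pm(\eta_\pm)\ge c\|\eta-\eta_\pm\|_{L^2}^2,\qquad|\eta_+(\alpha)-\eta_-(\alpha)|\ge(c/k)^k .
$$

*Proof.* We omit the sign until the last step. Constants in $O(\cdot)$ are independent of $k$ and $\delta$. The function $G$ is a positive combination of exponentials $e^{-2\lambda_iH}$ with total weight $\delta$. Thus $G,G',G''=O(\delta)$ and $G''\ge0$.

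*A critical point.* Define
$$
p(\alpha)=\exp\int_\alpha^1(\eta^2-2\eta),\qquad\pi(\alpha)=G'(H_1)+\int_\alpha^1p\,\eta^2G'(H_s)\,ds,\qquad\epsilon=\sigma^2+G(H_\alpha)+q .
$$
Here $p$ and $\pi$ are the adjoint variables of $q$ and $H$. The $L^2$ gradient of $\bar J$ is therefore
$$
2p\epsilon\eta-2pq+\pi=2p\epsilon\,(\eta-\Phi(\eta)),\qquad\Phi(\eta)=\frac{q-\pi/(2p)}{\epsilon}.
$$
On the set $\delta/2\le\eta\le2\delta$, we have $q=O(\delta^2)$, $p=1+O(\delta)$, $\epsilon=1+O(\delta)$ and $\pi=G'(H_1)+O(\delta^3)$. Hence $\Phi=-G'(H_1)/2+O(\delta^2)$, which lies in $[\delta/2,2\delta]$.

On the same set, in the supremum norm, $q$, $\pi$ and $\epsilon$ are $O(\delta)$-Lipschitz in $\eta$, and $p$ is $O(1)$-Lipschitz. Since $\pi=O(\delta)$, the map $\Phi$ is an $O(\delta)$-contraction. Its fixed point $\eta_\pm$ is a critical point of $\bar J_\pm$.

*Quadratic growth.* We have $q(1)=\int_0^1\eta^2\Psi_\alpha\,d\alpha$, where $\Psi_\alpha=p(\alpha)(\sigma^2+G(H_\alpha))\ge1/(2e)$. The first two directional derivatives of $\Psi_\alpha$ along $v$ are $O(\|v\|_2)$ and $O(\|v\|_2^2)$. Since $G''\ge0$,
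$$
D^2\bar J[v,v]\ge\int\big(2v^2\Psi+4\eta v\,D\Psi[v]+\eta^2D^2\Psi[v,v]\big)\ge\big(e^{-1}-C\|\eta\|_2\big)\|v\|_2^2 .
$$
Thus $\bar J$ is strongly convex on the schedules with $\|\eta\|_2\le r_0$, for an absolute constant $r_0$. For small $\delta$ this set contains $\eta_\pm$, which proves quadratic growth on it.

Outside this set, $\bar J-\sigma^2\ge r_0^2/(2e)$. In contrast, $\bar J(\eta_\pm)-\sigma^2\le\bar J(0)-\sigma^2=\delta$. Taking $\delta\le r_0^2/(4e)$ extends the inequality to all schedules, because $\|\eta-\eta_\pm\|_2\le1$.

*Separation.* Put $W=G_+-G_-$ and $h=\int_0^1\eta_-\in[\delta/2,2\delta]$. For $0<H\le2\delta$, the formula for $G_\pm$ gives
$$
W(H)=2\delta\Big(\frac H{8k}\Big)^k(1+O(\delta)),\qquad W'(H)=\frac kH\,W(H)\,(1+O(\delta)).
$$
Hence $|W|$ and $|W'|$ are at most $2W'(h)$ on $[0,h]$, and $W'(h)\ge(c/k)^k$.

Hold the schedule at $\eta_-$ and replace $G_-$ by $G_+$. Then $p$ is unchanged, $\pi$ changes by $W'(h)(1+O(\delta^2))$, $q$ changes by $O(\delta^2W'(h))$, and $\epsilon$ changes by $O(W'(h))$. The numerator of $\Phi$ is $O(\delta)$, so at every time
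$$
\Phi_+(\eta_-)-\eta_-=-\tfrac12W'(h)(1+O(\delta)).
$$
By contraction, $\eta_+-\eta_-$ differs from this quantity by $O(\delta)\|\eta_+-\eta_-\|_\infty$. It follows first that $\|\eta_+-\eta_-\|_\infty\le W'(h)$, and then that $|\eta_+-\eta_-|\ge W'(h)/4$ everywhere. ∎

### S3.3 The early examples are indistinguishable

Before rotation, the covariance of $(y,x)$ is $I+A_\pm$, where
$$
A_\pm=\begin{pmatrix}0&(\Sigma\theta_\pm)^\top\\ \Sigma\theta_\pm&\Sigma-I\end{pmatrix}.
$$
For small $\delta$, these matrices have norm at most $1/4$ and rank at most $k+2$. Let $e_0$ be the label coordinate. The number $e_0^\top A_\pm^ie_0$ is a polynomial in the moments $\theta_\pm^\top\Sigma^j\theta_\pm$ with $2\le j\le i$. By (S5), it is the same for both signs when $i\le k$.

Moment matching also underlies the lower bound of [15]. We need explicit dependence on $k$. To obtain it, we couple two Gaussian bidiagonalizations, of the kind used in [18], and finish with a second-moment bound for spiked models, as in [19].

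**Lemma S5.** *Let $n=\lfloor N^{1-2/k}\rfloor$ and $\tau=n/N$. The laws of the first $n$ examples under the two randomly rotated problems are at total variation distance at most $C^k\tau^{1/4}$.*

*Proof.* We may assume $\tau\le C_0^{-k}$ for a large absolute constant $C_0$, since otherwise the bound is trivial. As $\tau\ge N^{-1/5}/2$, this forces $k\le\log N$ and $N$ large. Put $\zeta=\tau^{-1/8}\le\sqrt n$.

*One step of bidiagonalization.* Let $v$ be a unit vector, and let $A$ be symmetric with $\|A\|\le1/4$ and rank at most $k+2$. Write $\mathcal P_{n'}(A,v)$ for the law of a matrix with $n'$ independent $\mathcal N(0,I+A)$ rows, expressed in a Haar-random orthonormal basis whose first vector is $v$. We take only $k/2$ steps, so $n'$ stays in $[n/2,n]$ and the dimension stays in $[0.9N,N+1]$. Define
$$
\nu_i=v^\top A^iv,\quad s=1+\nu_1,\quad\Pi=I-vv^\top,\quad g=\Pi Av,\quad A'=\Pi A\Pi-gg^\top/s .
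$$
On $v^\perp$, the matrix $I+A'$ is a Schur complement of $I+A$, so $\|A'\|\le1/4$. Both $g$ and the range of $A'$ lie in $\Pi\operatorname{range}(A)$. Enlarge this to a subspace $U\subset v^\perp$ of dimension exactly $k+2$.

The first column of the sample matrix has norm $a$, with $a^2\sim s\chi^2_{n'}$. Rotate the rows so that this column is $(a,0,\dots,0)^\top$. By Gaussian conditioning, the rest of the first row is
$$
h=\frac as\,g+(I+A')^{1/2}z,
$$
where $z$ is an independent standard Gaussian vector in $v^\perp$. The remaining rows are independent $\mathcal N(0,I+A')$ vectors, independent of $(a,h)$. Put $b=\|h\|$ and $v'=h/b$.

The law $\mathcal P_{n'}(A,v)$ is invariant under row rotations, and under column rotations fixing the first column. It can therefore be generated by drawing $(a,h)$, drawing $Z'\sim\mathcal P_{n'-1}(A',v')$, and applying independent Haar rotations of these two kinds to
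$$
\begin{pmatrix}a&b\,e_1^\top\\0&Z'\end{pmatrix}.
$$
This last operation does not depend on $A$. It suffices to couple $a$, $b$ and $Z'$ under the two hypotheses.

*Evolution of the moments.* Call a step good if $a^2\le2n$, $\|z_U\|\le\zeta$ and $b^2\ge N/2$. Note that
$$
b^2=\|h_U\|^2+X,
$$
where $X$ is an independent chi-squared variable with at least $0.8N$ degrees of freedom. By the inequalities of Markov and Chebyshev, a step is good except with probability $Ck\tau^{1/4}$. On a good step, for $i\ge1$,
$$
\nu_i'=\frac{a^2}{b^2}\,\frac{g^\top A'^{\,i}g}{s^2}+O\big(\zeta\sqrt{\tau/N}\big),\qquad\|A'v'\|\le C\sqrt\tau\,\|Av\|+\frac{C\zeta}{\sqrt N},\tag{S6}
$$
and
$$
\|h_U\|^2=a^2\,\frac{\nu_2-\nu_1^2}{s^2}+O(\zeta\sqrt n).\tag{S7}
$$
Expand each $\Pi$ and each $A'$ in $g^\top A'^{\,i}g/s^2$. The result is a sum of at most $C^i$ products, each with $O(i)$ factors taken from $\nu_1,\dots,\nu_{i+2}$ and $1/s$. It is therefore a $C^i$-Lipschitz function of $(\nu_1,\dots,\nu_{i+2})\in[-1/4,1/4]^{i+2}$ in the supremum norm.

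*Coupling the first $k/2$ steps.* Start from $(A_\pm,e_0)$. After $j$ steps, let
$$
\Delta_j=\max_{1\le i\le k-2j}|\nu_i^+-\nu_i^-|,
$$
so that $\Delta_0=0$. Suppose all steps so far were good and produced equal $a$ and $b$ in the two runs. Then (S6) gives $\Delta_{j+1}\le C^k\tau\Delta_j+C\zeta\sqrt{\tau/N}$. Since $C^k\tau\le1/2$, we obtain
$$
\Delta_j\le C\zeta\sqrt{\tau/N}\qquad(j<k/2).
$$

By Pinsker's inequality for scaled chi-squared laws, the next values of $a$ can be made equal except with probability $C\sqrt n\,\Delta_j\le C\zeta\tau$.

Draw $z_U$ independently in the two runs. On good steps, (S7) shows that the two values of $\|h_U\|^2$ differ by at most $C(n\Delta_j+\zeta\sqrt n)\le C\zeta\sqrt n$. The density of $X$ is unimodal and bounded by $C/\sqrt N$, so a shift by $t$ changes its law by at most $C|t|/\sqrt N$ in total variation. The values of $b$ can thus be made equal except with probability $C\zeta\sqrt\tau$.

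Altogether, the coupling survives $k/2$ steps except with probability $Ck^2\tau^{1/4}$.

*The remaining samples.* After these steps, (S6) gives, in either run,
$$
\|Av\|\le(C\sqrt\tau)^{k/2}+C\zeta/\sqrt N .
$$
Replacing $A$ by $\Pi A\Pi$ changes it by at most $2\|Av\|$ in Frobenius norm. By the Gaussian relative entropy formula and Pinsker's inequality, the law of the remaining samples changes by at most
$$
C\sqrt n\,\|Av\|\le C^k\sqrt\tau+C\zeta\sqrt\tau
$$
in total variation. Here we used $N\tau^{k/2}\le1$.

After this replacement, the first column is standard Gaussian and independent of the others. The other columns, $N'\ge N/2$ in number, have covariance $I+VDV^\top$. Here $V$ is a Haar frame of $k+2$ vectors, and $D$ is diagonal with $\|D\|\le1/4$.

Let $V'$ be an independent copy of $V$ and put $R=V^\top V'$. Gaussian integration gives the chi-squared divergence from a standard Gaussian matrix:
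$$
1+\chi^2=\mathbb E\det(I-DRDR^\top)^{-n'/2}\le\mathbb E\,e^{n\|R\|_F^2/16}\le\mathbb E\,e^{n(k+2)^2R_{11}^2/16}\le1+Ck^2\tau .
$$
The first inequality holds because $DRDR^\top$ has operator norm at most $1/16$ and nuclear norm at most $\|R\|_F^2/16$. The second is Jensen's inequality. For the third, $R_{11}$ is a coordinate of a uniform unit vector, so its even moments are at most those of $\mathcal N(0,1/N')$.

In both runs, the remaining samples are thus within $C^k\tau^{1/4}$ of the same standard Gaussian law. Adding the failure probabilities proves the lemma. ∎

### S3.4 Proofs of Theorems 2(b) and 3(b)

Let $k=o(\sqrt{\log N})$, and take $n$ and $\tau$ as in Lemma S5. For large $N$, the total variation distance in that lemma is at most $1/4$.

The schedule of an unrestricted controller on $[0,\tau]$ is a function of the first $n$ examples and independent randomness. By Lemma S4, the two events
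$$
\|\eta-\eta_\pm\|_{L^2[0,\tau]}<\tfrac12\sqrt\tau\,(c/k)^k
$$
are disjoint. Their probabilities under the respective hypotheses therefore sum to at most $5/4$. For one sign, the event fails with probability at least $3/8$. The same is then true for some fixed rotation.

On that problem, combine quadratic growth from Lemma S4, the bound $|J-\bar J|\le Ck/N$, and Lemma S1. With probability at least $3/8-CN^{-1/2}\ge1/3$,
$$
\mathcal R\ge cN^{-2/k}(c/k)^{2k}-Ck/N-N^{-1/4}.\tag{S8}
$$

For Theorem 2(b), choose an even $k\sim\sqrt{2\log N/\log\log N}$. The right side of (S8) is then
$$
\exp\Big(-(2\sqrt2+o(1))\sqrt{\log N\,\log\log N}\Big),
$$
and $2\sqrt2<3$.

For Theorem 3(b), let $k$ be the largest even integer at most $L-1$. The problem lies in $\mathcal L_{N,L}$, and $k\ge\max(10,L-2)$. Since $2/k<1/4$, the first term of (S8) dominates and is at least $c_LN^{-2/(L-2)}$. ∎
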